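# Aggregating DAGs for Causal Accuracy: An Oracle Inequality and Its Minimax Rate under Balanced Noise Entropies

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed Acyclic Graphs (DAGs) are usually aggregated by how well they predict held-out data, although their purpose is to describe mechanisms and interventions. We give an aggregation rule with a guarantee for these causal targets. It adds up a candidate's held-out log-losses in the candidate's own causal order and penalizes the largest centered partial sum. Suppose that the $p$ true mechanisms have equal conditional entropies and jointly sub-exponential log-densities, as in additive-noise models with a common Gaussian error. Suppose also that one of $K$ fitted candidates shares a topological order with the truth and has Kullback–Leibler error $\Delta$. From $n$ held-out observations, the rule estimates all mechanisms with expected worst-node squared Hellinger error $O(\Delta+\sqrt{p\log K/n})$. It also controls interventional distributions that overlap the data. No linearity, smoothness, faithfulness or minimum edge strength is assumed, and unequal entropies cost one additive term. For fixed $\gamma>0$, large $p$ and $\log K\le p^{1-\gamma}$, we prove that each term is minimax optimal up to constants. Likelihood weights can have error of order $\min\{1,\sqrt{p\Delta}\}$, even with unlimited held-out data.

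## 1 Introduction

A causal DAG says how each variable is generated from its parents, and hence what happens under intervention. Many algorithms learn such models, and they often disagree. The true graph is not available for comparing them, so the practitioner must rely on held-out observations.

Wu, Wang, Li and Ye (2026) propose DAGgr, which weights candidate DAGs by held-out likelihood in the equal-variance linear Gaussian model. They give an oracle inequality for prediction, and they prove edge-selection consistency assuming that the weights concentrate on structurally accurate candidates. This leaves open whether any weighting inherits the *causal* accuracy of a good candidate. Good prediction is not enough, because a long chain and its reversal can have almost the same distribution while disagreeing on every edge.

Three lines of work bear on this question. The first is **aggregation for prediction**, where $K$ candidates cost $\log K/n$ (Yang, 2000; Catoni, 2004). For DAGs, Liu, Li and Zhang (2026) prove asymptotic optimality and parameter consistency for nested linear candidates. The second is **identification from equal noise levels** (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). Recovery guarantees are known for linear models (Chen, Drton and Wang, 2019; Gao, Tai and Aragam, 2022; Daskalakis, Kandiros and Yao, 2025), for nonparametric models (Gao, Ding and Aragam, 2020), and under entropy conditions (Gao and Aragam, 2021). The third is **assessment without the true graph**. Eigenmann, Mukherjee and Maathuis (2020) use interventional data, and Faller et al. (2024) falsify algorithms by comparing subsets of variables. Strieder and Drton (2023) and Zhao (2026) study confidence sets under graph uncertainty in linear Gaussian models.

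These results do not give a causal oracle inequality for arbitrary fitted candidates. In particular, the finite-sample recovery guarantees assume a minimum edge strength or a gap between right and wrong orders. In this paper, we prove such an inequality and show that its rate is optimal.

**Contributions.**

1. *From validation losses to causal error.* For arbitrary mechanisms, the largest partial sum of a candidate's excess log-losses bounds the error in each mechanism and in interventions with overlap (Theorem 1). The constants do not depend on $p$. The likelihood records only the last partial sum.

2. *A causal oracle inequality.* Under a tail condition, penalizing the partial sums gives causal error $O(\Delta+\zeta+\sqrt{p\log K/n})$, where $\zeta$ measures the imbalance of the noise entropies (Theorem 2). When this error is small, strong edges receive importance scores near one (Corollary 1).

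3. *Minimax optimality.* For large $p$ and $\log K\le p^{1-\gamma}$, no estimator improves any of the three terms (Theorem 3). In this range, even a list that contains the true sparse linear model can require order $p\log K$ observations for causal accuracy. Order $\log K$ suffices for prediction.

4. *Suboptimality of likelihood weights.* They can reverse an entire chain although a candidate with the true graph has total error only $1/p$ (Proposition 1).

Section 2 gives the setup and Section 3 the procedure. Section 4 states the main results, Section 5 treats edge importance, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Model Setup

Let $\boldsymbol X=(X_1,\ldots,X_p)$ have discrete or continuous coordinates, each with a $\sigma$-finite reference measure. The true causal model $P$ consists of an acyclic edge set $\mathcal E^*$ and conditional densities $f_j(\cdot\mid\mathbf x)$, called *mechanisms*. Each depends on $\mathbf x$ only through the parents of $j$. We write $f_j(\mathbf x)=f_j(x_j\mid\mathbf x)$ and also use $P$ for the joint density $\prod_jf_j$.

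A candidate $Q$ is a model of the same form, with strictly positive mechanisms $g_j$ and a fixed topological order $\pi$ of its own graph. Its *mechanism error* at node $j$ is
$$
\ell_j(Q)=\mathbb E_P\,H^2\{f_j(\cdot\mid\boldsymbol X),\,g_j(\cdot\mid\boldsymbol X)\},\qquad H^2(f,g)=1-\int\sqrt{fg}.
$$

The main example is the *Gaussian additive-noise model*
$$
X_j=m_j(\boldsymbol X_{\mathrm{pa}(j)})+\epsilon_j,\qquad \epsilon_j\sim N(0,\sigma_j^2)\ \text{independent},\tag{1}
$$
with arbitrary measurable $m_j$. It is linear if $m_j=\sum_iU_{ij}X_i$. For a linear truth and a linear candidate with coefficients $\widehat U_{ij}$, both with unit noise variances,
$$
\ell_j=1-\Big\{1+\tfrac14\mathbb E\Big(\sum_i(\widehat U_{ij}-U_{ij})X_i\Big)^2\Big\}^{-1/2}.\tag{2}
$$
So in well-conditioned linear models, $\ell_j$ is comparable to the squared coefficient error, truncated at one.

Define the noise entropies and their *imbalance* by
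$$
\xi_j=-\log f_j(\boldsymbol X),\qquad h_j=\mathbb E\xi_j,\qquad \zeta=\frac12\sum_j|h_j-\bar h|,
$$
where $\bar h$ is the mean of the $h_j$. Model (1) with equal variances has $\zeta=0$.

We are given $K\ge2$ fixed candidates $Q^{(k)}$ with edge sets $\mathcal E^{(k)}$, and an i.i.d. sample $\mathbf x_1,\ldots,\mathbf x_n$ from $P$. Candidates fitted to separate training data are covered by conditioning on those data. Call $Q^{(k)}$ *compatible* if $\mathcal E^{(k)}\cup\mathcal E^*$ is acyclic. Such a candidate may omit true edges and include false ones. Put
$$
\Delta=\min\{\mathrm{KL}(P\|Q^{(k)}):Q^{(k)}\text{ is compatible}\},
$$
with $\Delta=\infty$ if there is none.

**Notation.** Bold upright letters denote vectors and matrices, $[p]=\{1,\ldots,p\}$, and TV is total variation distance. Positive constants $c,C$ are universal unless subscripted. We use $2H^2(f,g)=\|\sqrt f-\sqrt g\|_2^2\le\mathrm{KL}(f\|g)$.

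## 3 Aggregation by Cumulative Validation Loss

Regressing a cause on its effect lowers the loss at the cause. The loss at the effect rises, because it has lost a parent. These changes nearly cancel in the likelihood. In the candidate's order, however, the rise comes before the fall, so a partial sum detects it.

> **Algorithm 1: Aggregation by cumulative validation loss**
>
> **Input:** Candidates $Q^{(k)}$ with orders $\pi_k$, held-out data, and $\lambda\in[1,\infty]$.
>
> - **Step 1: Cumulative losses.** For $0\le t\le p$, let $\mathcal S_{k,t}=\{\pi_k(1),\ldots,\pi_k(t)\}$ and
> $$A_{k,t}=-\frac1n\sum_{i=1}^n\sum_{j\in\mathcal S_{k,t}}\log g^{(k)}_j(\mathbf x_i).$$
> - **Step 2: Scores.** Set
> $$M_k=A_{k,p}+\max_{0\le t\le p}\Big(A_{k,t}-\frac tpA_{k,p}\Big).$$
> - **Step 3: Weights.** Set $w_k\propto\exp(-\lambda nM_k)$. For $\lambda=\infty$, put all weight on a minimizer of $M_k$.
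>
> **Output:** The weights $\mathbf w$ and a model $\widehat Q$ drawn from the candidates with these probabilities.

Omitting the maximum in Step 2 gives the likelihood weights of DAGgr for one split and a uniform prior. The output $\widehat Q$ is always acyclic.

### 3.1 Practical Guidelines

The guarantees hold for every $\lambda\ge1$, and the algorithm does not need to know $\Delta$, $\zeta$ or the noise level. Once the nodewise losses are available, it takes $O(Kp)$ operations.

If the $h_j$ are unequal but known up to a common constant, subtract the known offsets from the nodewise losses. This amounts to rescaling the reference measures, and it makes $\zeta=0$.

## 4 Theoretical Properties

Fix a candidate $Q$ with prefixes $\mathcal S_t=\{\pi(1),\ldots,\pi(t)\}$. Install its mechanisms in the true system one at a time:
$$
Q_t=\prod_{j\in\mathcal S_t}g_j\prod_{j\notin\mathcal S_t}f_j,\qquad L_t=\prod_{j\in\mathcal S_t}\frac{g_j}{f_j}.
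$$
Although the union of the two graphs may have cycles, each $Q_t$ is a probability density. To see this, list $\mathcal S_t$ in the candidate's order and then the other nodes in a true topological order. Every factor then conditions only on earlier nodes.

We have $Q_0=P$ and $Q_p=Q$. Define
$$
D_t(Q)=\mathrm{KL}(P\|Q_t),\qquad \eta(Q)=\max_tH^2(P,Q_t)\le\tfrac12\max_tD_t(Q).
$$
When the entropies are finite,
$$
D_t(Q)=\mathbb E\sum_{j\in\mathcal S_t}\{-\log g_j(\boldsymbol X)-h_j\}
$$
is a partial sum of excess log-losses.

An *intervention* on $\mathcal I\subseteq[p]$ draws $\boldsymbol X_{\mathcal I}$ from a density $r$. Its true and predicted outcomes are $P^r=r\prod_{j\notin\mathcal I}f_j$ and $Q^r=r\prod_{j\notin\mathcal I}g_j$. It has *overlap* $B$ if $P^r\ll P$ and $\mathbb E_P(dP^r/dP)^2\le B^2$.

**Theorem 1.** *For every causal model $P$ and every candidate $Q$:*

*(a) For each $t\in[p]$,*
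$$
\ell_{\pi(t)}(Q)\le\min\Big\{\frac{D_{t-1}(Q)+D_t(Q)}2,\ 12\,\eta(Q)\Big\}.
$$

*(b) For every intervention on $\mathcal I$ with overlap $B$,*
$$
\mathrm{TV}(P^r,Q^r)\le4(2|\mathcal I|+1)B\sqrt{\eta(Q)}.
$$

*Proof.* (a) Let $j=\pi(t)$, and put
$$
a(\mathbf x)=\int\sqrt{f_j(\cdot\mid\mathbf x)g_j(\cdot\mid\mathbf x)}\in(0,1].
$$
Use the order that lists $\mathcal S_{t-1}$ first and the other nodes in a true topological order. Both parent sets of $j$ precede $j$ in this order, so $a$ depends only on earlier variables. Replacing the factor $f_j$ of $Q_{t-1}$ by $\sqrt{f_jg_j}/a$ therefore gives a probability density $R$, and $\sqrt{Q_{t-1}Q_t}=aR$. Hence
$$
\frac{D_{t-1}+D_t}2=\mathrm{KL}(P\|R)+\mathbb E_P(-\log a)\ge\mathbb E_P(-\log a)\ge\mathbb E_P(1-a)=\ell_j.\tag{3}
$$

The variables before $j$ have the same law under $R$ and $Q_{t-1}$. By the triangle inequality for $H$,
$$
\int(1-a)Q_{t-1}=1-\int aR=H^2(Q_{t-1},Q_t)\le4\eta.
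$$
Consequently,
$$
\sqrt{\ell_j}=\big\|\sqrt{(1-a)P}\big\|_2\le\big\|\sqrt{(1-a)Q_{t-1}}\big\|_2+\big\|\sqrt P-\sqrt{Q_{t-1}}\big\|_2\le(2+\sqrt2)\sqrt\eta,
$$
and $(2+\sqrt2)^2<12$.

(b) Put $u_t=\min\{1,|\log L_t|\}$. We have $u_t\le|\sqrt{L_t}-1|/(1-e^{-1/2})$ and $\mathbb E_P(\sqrt{L_t}-1)^2\le2\eta$. Thus $\mathbb E_Pu_t^2\le16\eta$. Almost surely under $P^r$,
$$
\frac{Q^r}{P^r}=L_p\prod_{t:\pi(t)\in\mathcal I}\frac{L_{t-1}}{L_t},
\qquad\text{so}\qquad
\Big(1-\frac{Q^r}{P^r}\Big)_+\le u_p+\sum_{t:\pi(t)\in\mathcal I}(u_{t-1}+u_t).
$$
The $P^r$-expectation of the left side of the last inequality is $\mathrm{TV}(P^r,Q^r)$. By Cauchy–Schwarz, $\mathbb E_{P^r}u_t\le4B\sqrt\eta$ for every $t$. ∎

**Remark 1 (Squared-error form).** Suppose that truth and candidate have the form (1), with common variance $\sigma^2$ and regression functions $m_j$ and $\widehat m_j$. Let $e_t=\sum_{j\in\mathcal S_t}\{\mathbb E(X_j-\widehat m_j)^2-\sigma^2\}$. Here $-\log a=(m_j-\widehat m_j)^2/(8\sigma^2)$, so (3) gives
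$$
\mathbb E(\widehat m_{\pi(t)}-m_{\pi(t)})^2\le2(e_{t-1}+e_t).
$$
The two functions may use entirely different parents.

**Remark 2 (Related ideas).** Replacing factors one at a time is the standard hybrid argument. Janzing et al. (2013) use divergences to modified networks to measure edge strength. Daskalakis and Pan (2017) bound a joint Hellinger distance by local ones, whereas Theorem 1 bounds the local errors.

We now turn to the aggregate. Let $V_k=\max_t\mathrm{Var}_P(\log L_{k,t})$, where $L_{k,t}$ is $L_t$ for candidate $k$, and define
$$
\Lambda=\min\Big\{2\Delta,\ \min_k\Big(\max_tD_t(Q^{(k)})+\sqrt{pV_k/n}\Big)\Big\}.
$$
The second entry covers lists in which every candidate has some reversed edges.

**Theorem 2.** *Assume:*

*(C1) (Noise tails.) For some $v\ge1$ and all $\mathbf b\in\mathbb R^p$ with $\max_j|b_j|\le1/v$,*
$$
\log\mathbb E\exp\Big\{\sum_jb_j(\xi_j-h_j)\Big\}\le v^2\sum_jb_j^2.
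$$

*Then the weights of Algorithm 1 satisfy*
$$
\mathbb E\sum_kw_k\,\eta(Q^{(k)})\le\rho:=\Lambda+\zeta+Cv\sqrt{\frac{p\log K}n}.
$$
*In particular, $\mathbb E\max_j\ell_j(\widehat Q)\le12\rho$. For every intervention on $\mathcal I$ with overlap $B$,*
$$
\mathbb E\,\mathrm{TV}(P^r,\widehat Q^r)\le4(2|\mathcal I|+1)B\sqrt\rho.
$$

**Remark 3 (On the tail condition).** Condition (C1) concerns only the truth. In model (1), the variables $\xi_j-h_j$ are independent copies of $(\chi_1^2-1)/2$, so it holds with $v=2$ for all $m_j$. It also holds, with $\zeta=0$, for i.i.d. additive errors whose density $\varphi$ has $\int\varphi^{1\pm s}<\infty$ for some $s\in(0,1)$.

### 4.1 Minimax Optimality

For a given list, let $\mathcal P(\Delta_0,\zeta_0)$ be the set of models (1) with $\Delta\le\Delta_0$ and $\zeta\le\zeta_0$. In the next theorem, an estimator may return any conditional densities. They need not come from the list or form a DAG.

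**Theorem 3.** *Fix $\gamma\in(0,1)$. Let $p\ge p_\gamma$, $n\ge1$, $2\le K\le\exp(p^{1-\gamma})$ and $\Delta_0,\zeta_0\ge0$. There is a list of $K$ linear Gaussian candidates for which*
$$
\inf_{\widehat Q}\ \sup_{P\in\mathcal P(\Delta_0,\zeta_0)}\mathbb E\,\frac1p\sum_j\ell_j(\widehat Q)\ \ge\ c_\gamma\min\Big\{1,\ \Delta_0+\zeta_0+\sqrt{\frac{p\log K}n}\Big\}.
$$
*When $\Delta_0=\zeta_0=0$, the supremum can be restricted to the listed models. These can be taken to have unit noise variances, $\|\mathbf U\|_{\mathrm{op}}\le1/2$, and degree at most $C_\gamma$.*

Since $\ell_j\le1$, Theorems 2 and 3 determine the minimax rate over worst-case lists in this range. The rate is the same for the average node and the worst node.

**Remark 4 (The role of cycles).** In the hard list, every candidate is acyclic but the averaged graph contains many directed cycles. Each candidate breaks them at different weak edges, and the data cannot locate the breaks. Thus cycles in an ensemble can hide the direction of its strong edges.

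### 4.2 Comparison with Likelihood Weights

**Proposition 1.** *For every $p\ge2$ and $\Delta_0>0$, there is a linear Gaussian chain $P$ with unit noise variances, together with two fixed linear candidates, such that:*

- *$Q^{(1)}$ has the true graph, and $\mathrm{KL}(P\|Q^{(1)})=\Delta_0$.*
- *$Q^{(2)}$ reverses every edge, and $p^{-1}\sum_j\ell_j(Q^{(2)})\ge c\min\{1,\sqrt{p\Delta_0}\}$.*
- *For every fixed $\lambda>0$, the weights $w_k\propto\exp(-\lambda nA_{k,p})$ satisfy $w_2\to1$ almost surely as $n\to\infty$.*

At $\Delta_0=1/p$, likelihood weighting therefore has constant limiting error. By Theorem 2, the limiting error of Algorithm 1 is $O(1/p)$.

## 5 Edge Importance and Selection

Following Wu et al. (2026), define the importance score $s_{ij}=\sum_kw_k\,\mathbb I\{(i,j)\in\mathcal E^{(k)}\}$.

**Definition 1 (Edge strength).** The strength of $(i,j)\in\mathcal E^*$ is the infimum of $\mathbb E_PH^2\{f_j(\cdot\mid\boldsymbol X),g(\cdot\mid\boldsymbol X)\}$ over conditional densities $g$ for $X_j$ given the variables other than $X_i$ and $X_j$.

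**Corollary 1.** *Assume (C1), and fix $b>0$ and $\tau\in[1/2,1)$. With probability at least $1-12\rho/\{b(1-\tau)\}$, every true edge of strength at least $b$ has $s_{ij}>\tau$ and $s_{ji}<1-\tau$.*

*Proof.* A candidate that omits such an edge has $\ell_j\ge b$. By Theorem 1,
$$
b(1-s_{ij})\le12\sum_kw_k\eta(Q^{(k)})
$$
for all these edges at once. Apply Markov's inequality and Theorem 2. Finally, $s_{ij}+s_{ji}\le1$ because each candidate is acyclic. ∎

**Remark 5 (Scope).** No consistency assumption on the weights is needed, and the other true edges may be arbitrarily weak. The corollary does not control false positives, since a candidate can list an edge that has no effect.

## 6 Conclusion and Discussion

When noise entropies are balanced, held-out observations can be used to compare arbitrary fitted models for causal accuracy. The required information lies in the partial sums of the nodewise losses. Using them attains the minimax rate for $\log K\le p^{1-\gamma}$, which likelihood weights do not.

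The guarantee is informative only when $\Lambda$ and $\zeta$ are small, and both accumulate over nodes. Entropy balance also depends on the units of measurement, so standardizing the data can destroy it. Theorem 3 shows that these costs cannot be avoided without further assumptions. It remains open whether identification through non-Gaussianity, or a few interventions, permits a similar inequality without the term $\zeta$. We have not studied the procedure empirically.

## Appendix A: Proofs

### A.1 Proof of Theorem 2

Since $\eta\le1$, we may assume $2p\log K\le n$. This implies $\log(2Kp)\le n$. A bar over a random variable denotes its held-out average. Put
$$
\widehat D_{k,t}=-\overline{\log L_{k,t}},\qquad \Xi=\sum_j\bar\xi_j,\qquad
\Gamma_k=\max_{0\le t\le p}\{\widehat D_{k,t}+(1-t/p)\widehat D_{k,p}\},
$$
$$
Z=\max_{k,t}\Big|\sum_{j\in\mathcal S_{k,t}}\bar\xi_j-\frac tp\Xi\Big|,\qquad
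W=\max_{k,t}\{2H^2(P,Q^{(k)}_t)-\widehat D_{k,t}\}.
$$
The index $t=0$ shows that $W\ge0$ and $\max_t\widehat D_{k,t}\ge0$.

*Step 1: a deterministic inequality.* We have $A_{k,t}=\widehat D_{k,t}+\sum_{j\in\mathcal S_{k,t}}\bar\xi_j$. Therefore $|M_k-\Xi-\Gamma_k|\le Z$. The definitions also give
$$
2\eta(Q^{(k)})-2W\le\Gamma_k\le2\max_t\widehat D_{k,t}.
$$
The entropy of $\mathbf w$ is at most $\log K$, so $\sum_kw_kM_k\le\min_kM_k+\log K/n$. For every fixed $l$, these facts yield
$$
\sum_kw_k\eta(Q^{(k)})\le\max_t\widehat D_{l,t}+Z+W+\frac{\log K}{2n}.\tag{4}
$$

*Step 2: the term $W$.* We use the standard likelihood-ratio bound (see Zhang, 2006). For $d=H^2(P,Q^{(k)}_t)$,
$$
\mathbb E\exp\{\tfrac n2(2d-\widehat D_{k,t})\}=e^{nd}(1-d)^n\le1.
$$
Summing over $k,t$ and applying Jensen's inequality gives $\mathbb EW\le2\log\{K(p+1)\}/n$.

*Step 3: the term $Z$.* Let $T(\mathcal S)=\sum_{j\in\mathcal S}(\bar\xi_j-h_j)$. Every subset sum of the $h_j-\bar h$ has absolute value at most $\zeta$. Hence $Z\le\zeta+2\max_{k,t}|T(\mathcal S_{k,t})|$.

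By (C1), $\log\mathbb Ee^{sT(\mathcal S)}\le v^2s^2|\mathcal S|/n$ for $|s|\le n/v$. For at most $N$ sets of size $m$, with $\log(2N)\le n$, optimizing over $s$ gives
$$
\mathbb E\max|T|\le2v\sqrt{m\log(2N)/n}.
$$
Every prefix is a disjoint union of aligned dyadic blocks of its order, with at most one block of each size $m=1,2,4,\ldots$. There are at most $Kp/m$ blocks of size $m$. Thus
$$
\mathbb EZ\le\zeta+4v\sum_{m=2^i\le p}\sqrt{\frac{m\log(2Kp/m)}n}\le\zeta+Cv\sqrt{\frac{p\log K}n}.
$$

*Step 4: the comparison candidate.* Bounding the largest deviation by the Euclidean norm of all $p$ deviations gives
$$
\mathbb E\max_t\widehat D_{l,t}\le\max_tD_t(Q^{(l)})+\sqrt{pV_l/n}.
$$

Now let $Q^{(l)}$ be compatible, with divergence $\Delta<\infty$. Put
$$
z_j=2\big(1-\sqrt{g_j/f_j}\big),\qquad \psi_j=\log(f_j/g_j)-z_j\ge0.
$$
Conditioning on the predecessors of $j$ in an order common to both graphs gives $\mathbb Ez_j=2\ell_j$ and $\mathbb Ez_j^2\le8\ell_j$. Also $\sum_j(\mathbb E\psi_j+2\ell_j)=\Delta$. For every $t$,
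$$
\widehat D_{l,t}\le\sum_{j=1}^p\big(\bar\psi_j+2\ell_j+|\bar z_j-\mathbb Ez_j|\big).
$$
It follows that
$$
\mathbb E\max_t\widehat D_{l,t}\le\Delta+\sum_j\sqrt{8\ell_j/n}\le\Delta+2\sqrt{p\Delta/n}\le2\Delta+p/n.
$$

Insert these bounds into (4). The terms $p/n$ and $\log\{K(p+1)\}/n$ are $O(\sqrt{p\log K/n})$. The remaining claims follow from Theorem 1 and Jensen's inequality. ∎

### A.2 Proof of Theorem 3

We use two classical devices: moment-matched priors (Lepski, Nemirovski and Spokoiny, 1999) and approximation of a mixture by a random finite submixture (Wyner, 1975).

Write $P_{\boldsymbol\Omega}=N(0,\boldsymbol\Omega^{-1})$. For matrices with spectra in $[1/8,3]$,
$$
\mathrm{KL}(P_{\boldsymbol\Omega}\|P_{\boldsymbol\Omega'})\le C\|\boldsymbol\Omega-\boldsymbol\Omega'\|_F^2,\qquad
\log\int\frac{P_{\boldsymbol\Omega'}^2}{P_{\boldsymbol\Omega}}\le C\|\boldsymbol\Omega-\boldsymbol\Omega'\|_F^2,\tag{5}
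$$
where the second bound also assumes $\|\boldsymbol\Omega-\boldsymbol\Omega'\|_{\mathrm{op}}\le1/32$. Indeed, let $e_l$ be the eigenvalues of $\boldsymbol\Omega^{-1/2}(\boldsymbol\Omega'-\boldsymbol\Omega)\boldsymbol\Omega^{-1/2}$. The left sides equal $\frac12\sum_l\{e_l-\log(1+e_l)\}$ and $\sum_l\log\{(1+e_l)/\sqrt{1+2e_l}\}$, respectively.

**Lemma 1 (Reduction to testing).** *Let $0<\theta\le1$. Let $\mathcal F^+$ and $\mathcal F^-$ be families of models (1), each with a prior, such that:*

*(i) For a fixed set of at least $p/4$ nodes $j$, every model in $\mathcal F^+$ has $X_j=\theta X_{j-1}+\epsilon_j$ and $X_{j+1}=\theta X_j+\epsilon_{j+1}$, and every model in $\mathcal F^-$ has $X_j=\theta X_{j+1}+\epsilon_j$. These errors have unit variance.*

*(ii) $\mathrm{TV}(P^+,P^-)\le1/4$ for all $P^\pm\in\mathcal F^\pm$.*

*(iii) The two mixture laws of the sample are within $1/2$ in total variation.*

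*Then every estimator has expected average mechanism error at least $c\theta^2$ at some model in $\mathcal F^+\cup\mathcal F^-$.*

*Proof.* For $j$ as in (i), the event $|X_{j+1}-X_{j-1}|\ge1/2$ has $P^+$-probability at least $1-1/\sqrt{2\pi}>0.6$. By (ii), its mass under $\min(P^+,P^-)$ is at least $1/3$. On this event,
$$
H^2(f_j^+,f_j^-)\ge1-e^{-\theta^2/32}\ge\theta^2/64.
$$
Any $g$ satisfies $H^2(f_j^+,g)+H^2(f_j^-,g)\ge H^2(f_j^+,f_j^-)/2$. So the average errors of any estimate at $P^+$ and $P^-$ sum to at least $2s$, where $s=\theta^2/3072$.

Declare "$+$" if the estimate has error below $s$ at some model in $\mathcal F^+$. Whenever this test errs, the estimation error is at least $s$. By (iii), its two prior-averaged error probabilities sum to at least $1/2$. ∎

**Lemma 2 (Matching moments).** *Let $\boldsymbol\Omega$ have spectrum in $[1/8,3]$. Let $\mathbf E,\mathbf E'$ be random symmetric matrices with Frobenius norms at most $\kappa/\sqrt n$, where $0<\kappa\le1/64$. If their joint moments of order less than $q$ agree, then*
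$$
\mathrm{TV}\big(\mathbb EP_{\boldsymbol\Omega+\mathbf E}^{\otimes n},\ \mathbb EP_{\boldsymbol\Omega+\mathbf E'}^{\otimes n}\big)\le4(32\kappa)^q.
$$

*Proof.* Fix $\mathbf E$. The eigenvalues $e_l$ of $\boldsymbol\Omega^{-1/2}\mathbf E\boldsymbol\Omega^{-1/2}$ satisfy $\sum_le_l^2\le64\kappa^2/n$. The likelihood ratio of $P_{\boldsymbol\Omega+z\mathbf E}^{\otimes n}$ to $P_{\boldsymbol\Omega}^{\otimes n}$ is
$$
\prod_l(1+ze_l)^{n/2}\exp\Big(-\frac z2\sum_i\mathbf x_i^\top\mathbf E\mathbf x_i\Big).
$$
It extends analytically to complex $|z|\le1/(32\kappa)$, where $|ze_l|\le1/4$. On this disc, its $L^1(P_{\boldsymbol\Omega}^{\otimes n})$ norm is
$$
\prod_l\Big(\frac{|1+ze_l|}{1+e_l\operatorname{Re}z}\Big)^{n/2}\le\exp\Big(\frac{4n}9|z|^2\sum_le_l^2\Big)\le2.
$$
By Cauchy's formula, the $d$th Taylor coefficient has $L^1$ norm at most $2(32\kappa)^d$. That coefficient is a polynomial of degree $d$ in the entries of $\mathbf E$. At $z=1$, the terms with $d<q$ cancel between the two mixtures. Summing the others proves the bound. ∎

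The last ingredient is a random directed graph, which we call a *gadget*. Fix $q\ge3$. Join a left terminal to a right terminal by $2^q-1$ internally disjoint paths, each with $q+4$ edges. On each path, label the $q$ middle edges by $[q]$, leaving two unlabeled edges at each end.

Assign the nonempty sets $\mathcal A\subseteq[q]$ to the paths by a uniformly random bijection. Direct the path with set $\mathcal A$ rightward if $|\mathcal A|$ is even and leftward if it is odd. Then reverse its edges in $\mathcal A$. Let $\mathbf y$ list the out-degrees, minus one, of the $d_q=(2^q-1)(q+3)$ interior nodes.

**Lemma 3.** *No directed path joins the terminals. The left terminal has in-degree $2^{q-1}$ and out-degree $2^{q-1}-1$, and these numbers are exchanged at the right terminal. The vectors $\mathbf y$ and $-\mathbf y$ have the same joint moments of order less than $q$.*

*Proof.* Every path has edges in both directions, since $\mathcal A\ne\emptyset$. The degrees follow by counting the odd sets and the nonempty even sets.

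At an interior node with left edge $e$ and right edge $e'$, the entry of $\mathbf y$ is
$$
(-1)^{|\mathcal A|}\big(\mathbb I\{e\in\mathcal A\}-\mathbb I\{e'\in\mathcal A\}\big).
$$
Consider a monomial of odd degree $d<q$ in the entries of one path. It equals $(-1)^{|\mathcal A|}$ times a polynomial of degree at most $d$ in the $q$ indicators of $\mathcal A$. Its sum over all $\mathcal A$ is therefore zero. The empty set contributes zero, so the sum over nonempty sets also vanishes.

The expectation of a general monomial in $\mathbf y$ is proportional to a sum, over distinct nonempty sets, of a product of one-path monomials. By inclusion–exclusion over coincidences among the sets, this is a linear combination of products of unrestricted one-set sums. If the total degree is odd and less than $q$, each product has a factor of odd degree, which vanishes. Thus all odd moments of order less than $q$ are zero. ∎

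It suffices to prove the lower bound separately for each of the three terms, truncated at one. A term equal to zero needs no proof. Lists are filled to length $K$ by repetition. Throughout, $c_0>0$ is a sufficiently small constant depending only on $\gamma$.

**The term $\zeta_0$.** Set $\theta^2=c_0\min\{1,\zeta_0\}$. Take the chain $1\to\cdots\to p-1$ and its reversal, with every coefficient equal to $\theta$ and node $p$ isolated. Give the root of each chain variance $1/(1-\theta^2)$, and all other errors variance one.

Both chains have covariance $\theta^{|i-j|}/(1-\theta^2)$, so the two laws coincide. Their imbalance is at most $-\frac12\log(1-\theta^2)\le\zeta_0$. List both models and apply Lemma 1.

**The term $\Delta_0$.** Set $\theta^2=c_0\min\{1,\Delta_0\}$ and $\nu^2=\theta^2/(1-\theta^2)$. List the same two chains, now with all noise variances one, and call them $Q^\pm$.

Obtain $P^\pm$ from $Q^\pm$ by adding $\nu\,\omega(X_p)$ to the equation of the chain's root. Here $\omega$ is constant on each of $m$ intervals of equal standard normal probability. Its values are i.i.d. $N(0,1)$, conditioned to have mean square at most two.

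Then $\zeta=0$, the candidate $Q^\pm$ is compatible with $P^\pm$, and $\mathrm{KL}(P^\pm\|Q^\pm)\le\nu^2\le\Delta_0$. The precision matrices of $Q^+$ and $Q^-$ differ in only two entries, each by $\theta^2$. Pinsker's inequality and (5) give $\mathrm{TV}(P^+,P^-)\le C\theta\le1/4$.

As $m\to\infty$, the conditioning event has probability tending to one. So does the event that the $n$ values of $X_p$ lie in different intervals. Without the conditioning, and given such values, the added terms are independent $N(0,\nu^2)$ variables. Both mixtures therefore converge in total variation to the same law, that of a sample from the stationary chain with an independent $X_p$. Lemma 1 applies for large $m$.

**The term $\sqrt{p\log K/n}$.** Put
$$
q=\lceil2/\gamma\rceil,\qquad N=2\lfloor p/4\rfloor,\qquad J=\Big\lfloor\frac p{16d_q}\Big\rfloor,\qquad
\delta=c_0\min\Big\{\frac1p,\sqrt{\frac{\log K}{np}}\Big\}.
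$$

*Step 1: the graphs.* Under the prior "$+$", take the chain $1\to\cdots\to N$ with coefficients $\theta_1,\ldots,\theta_{N-1}$, chosen below. For each $i\le J$, attach an independent gadget with left terminal $i$ and right terminal $N+1-i$. Unused nodes are isolated. Under the prior "$-$", reverse all chain and gadget edges.

In either case, let $\mathbf T$ be the weighted adjacency matrix of the chain and $\mathbf O$ the 0–1 adjacency matrix of the gadgets. Set
$$
\mathbf F=\mathbf O+\mathbf T\mathbf O^\top.
$$
Whenever a gadget path ends in $u'\to u\to z$ and the terminal $z$ has a chain parent $x$, the second term adds the edge $x\to u$.

The off-diagonal entries of $\mathbf F\mathbf F^\top$ correspond to pairs with a common child in $\mathbf F$. Such a pair either consists of two interior nodes or is a pair $\{x,u'\}$ as above. We define $\mathbf G$ by orienting each pair, so that $\mathbf G+\mathbf G^\top$ is the off-diagonal part of $\mathbf F\mathbf F^\top$. Pairs of the second kind are oriented $x\to u'$.

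The edges specified so far are acyclic. To see this under "$+$", give chain node $i$ level $i$. Give an interior node level $z-1/2$ if it has a directed gadget path to a terminal $z$, and level $N+1$ otherwise. There is at most one such terminal, since both end edges of a path point the same way. By Lemma 3, a terminal's gadget children have level $N+1$. Hence no edge decreases the level. Edges that preserve it are interior edges of disjoint paths and form no cycle. The case "$-$" is symmetric.

Orient the interior pairs along a topological order of this graph. Then
$$
\mathbf U=\mathbf T+\sqrt\delta\,\mathbf F+\delta\,\mathbf G
$$
is a weighted DAG of degree at most $C_\gamma$. Give it unit noise variances, so that its precision matrix is $\boldsymbol\Omega=(\mathbf I-\mathbf U)(\mathbf I-\mathbf U)^\top$.

*Step 2: the precision matrices.* Write $\mathbf B=\mathbf I-\mathbf T$. No gadget edge joins two chain nodes, so $\mathbf T\mathbf O^\top\mathbf T^\top=0$. It follows that $\mathbf F\mathbf B^\top+\mathbf B\mathbf F^\top=\mathbf O+\mathbf O^\top$. No edge of $\mathbf G$ enters the chain, so $\mathbf G\mathbf T^\top=0$. Expanding gives
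$$
\boldsymbol\Omega=\mathbf B\mathbf B^\top-\sqrt\delta(\mathbf O+\mathbf O^\top)+\delta\operatorname{diag}(\mathbf F\mathbf F^\top)+\mathbf R,
$$
where $\mathbf R=\delta^{3/2}(\mathbf F\mathbf G^\top+\mathbf G\mathbf F^\top)+\delta^2\mathbf G\mathbf G^\top$.

The off-diagonal part of $\boldsymbol\Omega-\mathbf R$ is nonrandom and the same under both priors. Its diagonal entry at an interior node is $1+\delta$ times the node's gadget out-degree, where only $\delta$ is multiplied.

Let $\alpha_i$ and $\beta_i$ be the gadget in-degree and out-degree of chain node $i$ under "$+$". They are nonrandom by Lemma 3. With $\theta_0=\theta_N=0$, the diagonal entry at chain node $i$ is
$$
1+\theta_i^2(1+\delta\alpha_{i+1})+\delta\beta_i\quad\text{under }+,\qquad
1+\theta_{i-1}^2(1+\delta\beta_{i-1})+\delta\alpha_i\quad\text{under }-.
$$
For $i\le N/2$, we make these equal by defining
$$
\theta_i^2=\frac{\theta_{i-1}^2(1+\delta\beta_{i-1})+\delta\,\mathbb I\{i\le J\}}{1+\delta\alpha_{i+1}},\qquad \theta_{N-i}=\theta_i>0.
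$$
Since $\alpha_{N+1-i}=\beta_i$, the equation at $N+1-i$ is the equation at $i$ with its sides exchanged. So equality holds along the whole chain.

For small $c_0$, we have $(1+2^{q-1}\delta)^{J+1}\le2$. Thus every $\theta_i^2\le2J\delta$. For $J<i<N-J$, the $\theta_i$ have a common value $\theta$, and
$$
\theta^2\ge J\delta/2\ge c_\gamma\min\{1,\sqrt{p\log K/n}\}.\tag{6}
$$
The nodes $J+2\le j\le N-J-1$ satisfy condition (i) of Lemma 1 when $p$ is large.

The matrices $\mathbf F$ and $\mathbf G$ have bounded entries and boundedly many nonzero entries in each row and column, with bounds depending only on $\gamma$. Hence $\|\mathbf U\|_{\mathrm{op}}\le\sqrt{2J\delta}+C_\gamma\sqrt\delta\le1/2$. Under the two priors,
$$
\boldsymbol\Omega=\boldsymbol\Omega_0\pm\delta\operatorname{diag}(\mathbf Y)+\mathbf R,\qquad \|\mathbf R\|_F^2\le C_\gamma p\delta^3.\tag{7}
$$
Here $\boldsymbol\Omega_0$ is common and nonrandom, and $\mathbf Y$ consists of $J$ independent copies of $\mathbf y$, padded with zeros.

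The spectrum of $\boldsymbol\Omega$ lies in $[1/4,9/4]$, and $\|\boldsymbol\Omega-\boldsymbol\Omega_0\|_F^2\le C_\gamma p\delta^2\le C_\gamma c_0^2$. So all matrices used below meet the conditions of (5). Condition (ii) follows from (5) and Pinsker's inequality.

*Step 3: the mixtures are close.* Dropping $\mathbf R$ from (7) changes each sample law in total variation by at most
$$
C_\gamma\sqrt{np\delta^3}\le C_\gamma c_0^{3/2}\sqrt{\log K/p}\le C_\gamma c_0^{3/2}.
$$
Next replace $\mathbf y$ by $-\mathbf y$, one gadget at a time. Conditionally on the other gadgets, Lemmas 2 and 3 apply with $\kappa=\delta\sqrt{nd_q}\le c_0\sqrt{d_q}\,p^{-\gamma/2}$. Since $\gamma q\ge2$, the total cost is at most
$$
4J(32\kappa)^q\le4\big(32c_0\sqrt{d_q}\big)^q.
$$
For small $c_0$, the two mixtures are therefore within $1/4$ in total variation.

*Step 4: reduction to $K$ candidates.* Draw $K'=\lfloor K/2\rfloor$ models independently from each prior. Since $np\delta^2\le c_0^2\log K$, (5) gives
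$$
\chi^2\big(P_{\boldsymbol\Omega}^{\otimes n}\,\|\,P_{\boldsymbol\Omega_0}^{\otimes n}\big)\le K^{s}-1\le s(K-1),\qquad s=C_\gamma c_0^2\le1.
$$
Apply Cauchy–Schwarz and the variance formula for an average in $L^2(P_{\boldsymbol\Omega_0}^{\otimes n})$. The expected total variation between each empirical mixture and its prior mixture is at most
$$
\tfrac12\sqrt{s(K-1)/K'}\le\sqrt{s/2}.
$$
For small $c_0$, some realization makes these two distances sum to at most $1/4$. Use the drawn models both as the list and as the families $\mathcal F^\pm$, with uniform priors. Each has $\Delta=\zeta=0$, and condition (iii) holds. Lemma 1 and (6) finish the proof. ∎

### A.3 Proof of Proposition 1

Let $P$ be the chain $1\to\cdots\to p$ with positive coefficients given by
$$
\theta_i^2=\delta\min\{i,p-i\},\qquad \delta=c_0\min\{1/p,\sqrt{\Delta_0/p}\},
$$
for a small universal $c_0$. Let $Q^{(2)}$ be its reversal, with the same coefficients and unit noise variances. The two precision matrices differ by the diagonal matrix with entries $\theta_i^2-\theta_{i-1}^2\in[-\delta,\delta]$. By (5), $\mathrm{KL}(P\|Q^{(2)})\le Cp\delta^2<\Delta_0$.

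Obtain $Q^{(1)}$ from $P$ by increasing $\theta_1$ by $\sqrt{2\Delta_0}$. Then $\mathrm{KL}(P\|Q^{(1)})=\Delta_0$, and the strong law of large numbers gives $w_2\to1$.

For $j<p$, the two conditional means of $X_j$ differ by $\theta_{j-1}X_{j-1}-\theta_jX_{j+1}$, where $\theta_0=0$. This difference has variance at least $\theta_j^2$. By (2), $\ell_j(Q^{(2)})\ge c\theta_j^2$. Averaging over $j$ gives a lower bound of order $p\delta=c_0\min\{1,\sqrt{p\Delta_0}\}$. ∎
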